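# Projective Clustering and Robust Regression under Deletions: A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fixed dimension, integer $(j,k)$-projective clustering and $M$-estimator regression have coresets of polylogarithmic size, and hence small-space algorithms for streams of insertions. We determine when such algorithms survive deletions. Consider a multiset of points with $O(\log\Delta)$-bit coordinates, and let the cost be the sum of $z$-th powers of distances. The optimal cost can be approximated in polylogarithmic space exactly when $j=0$, or $k=1$ and $z$ is an integer. In every other case, even a $\Delta^{c}$-approximation needs $\Delta^{c}$ bits, for a constant $c>0$. This includes fitting two lines in the plane by least squares, and fitting one line with $z=3/2$. The same lower bound holds for Cauchy, Welsch, Huber, Geman-McClure, Tukey, $L_1-L_2$ and Fair regression with a single feature. The main tool is a theorem that every linear sketch of the plane obeys a form of Lagrange interpolation across a random line.

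## 1 INTRODUCTION

A coreset replaces a large point set by a few weighted points on which every candidate solution has nearly the same cost. One of its main uses is streaming, since coresets of consecutive blocks can be merged and compressed again. That procedure cannot undo an insertion. We ask whether any other procedure can, for the two problems treated by Tukan et al. (2022).

The input is a multiset $P$ of points from the grid $G=(\frac1\Delta\mathbb Z\cap[-\Delta,\Delta])^d$, where $d\ge2$. The first problem is *$(j,k)$-projective clustering*: minimize $\sum_{p\in P}\operatorname{dist}(p,\mathcal F)^z$ over unions $\mathcal F$ of $k$ flats of dimension $j$. After scaling, this is the usual problem on integer points. The second is *$\Psi$-regression*: one coordinate is the response, and we minimize $\sum_{p\in P}\Psi(|\text{residual of }p|)$ over affine functions of the other coordinates.

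A *dynamic stream*, also called a strict turnstile stream, is a sequence of at most $\Delta^B$ updates. Each update inserts a copy of a point or deletes a copy that is present. An algorithm reads the stream once and must be correct with probability $2/3$. Its space is the memory it keeps between updates. We regard $d,j,k,z,\Psi,B$ as fixed and $\Delta$ as large.

### 1.1 Related Work

Edwards and Varadarajan (2005) gave polylogarithmic $L_\infty$ coresets for covering integer points by slabs. Varadarajan and Xiao (2012) obtained coresets for sums of distances. Tukan et al. (2022) gave a construction from the Löwner ellipsoid and Carathéodory's theorem, and applied it to $M$-estimators. Such coresets yield polylogarithmic space for insertions; see Woodruff and Zhou (2026).

With deletions, small-space algorithms are known for $k$-median and $k$-means (Indyk, 2004; Frahling and Sohler, 2005), and for width and $\varepsilon$-kernels (Andoni and Nguyen, 2012; Chan, 2016). These concern point centers or a single flat. For $j\ge1$ and $k\ge2$ in fixed dimension, we know of neither a polylogarithmic algorithm nor an earlier lower bound excluding one.

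The regression sketches of Clarkson and Woodruff (2015) and Clarkson et al. (2019) allow deletions when every row has its own index. In our model, copies of a point carry no index, and the hard instances use repeated points. Chen et al. (2022) found a related difference between weighted and unweighted graphs, for a restricted class of linear sketches. Integer exponents also play a special role for Schatten norms (Li and Woodruff, 2016) and for high-dimensional subspace sketches (Li et al., 2020).

The closest technical precedent is the work of Hatami et al. (2020), which shows that a short communication protocol cannot tell a random line from a nearby parallel one. We need a version of this phenomenon of every order, for unbounded functions.

Reductions from streams to linear sketches are due to Li et al. (2014), Hosseini et al. (2019) and, for polynomial-length streams, Jiang et al. (2026). We prove the form we need and claim no novelty for that step.

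### 1.2 Our Contributions

We classify all choices of $j$, $k$ and finite $z\ge1$.

**Theorem 1.1 (Dichotomy for projective clustering).** *Let $0\le j<d$, $k\ge1$ and $z\ge1$.*

*(a) If $j=0$, or if $k=1$ and $z$ is an integer, then the optimal cost can be $(1+\varepsilon)$-approximated in a dynamic stream with $\operatorname{poly}(\varepsilon^{-1}\log\Delta)$ bits.*

*(b) In every other case there are $c,B>0$ such that approximating it within a factor $\Delta^c$ requires $\Delta^c$ bits.*

Part (a) follows from standard tools. Part (b) is the main result. It applies to arbitrary randomized algorithms, so it excludes every way of maintaining a coreset in small space. With one more flat, the lower bound also applies to algorithms that report no cost.

**Theorem 1.2 (Finding the flats).** *Let $1\le j<d$. Suppose that $k\ge3$, or that $k=2$ and $z$ is not an integer. There are $c,B>0$ such that finding a $\Delta^c$-approximate solution requires $\Delta^c$ bits.*

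For regression, let $\Psi$ be non-decreasing with $\Psi(0)=0$. We say that $\Psi$ has *exponents* $(a,b)$, where $a>0$ and $b\ge0$, if $\Psi(x)=x^{a+o(1)}$ as $x\to0$ and $\Psi(x)=x^{b+o(1)}$ as $x\to\infty$.

**Theorem 1.3 (Dichotomy for regression).** *Let $\Psi$ have exponents $(a,b)$.*

*(a) If $a\le b$ and both are integers, then the optimal cost can be $\Delta^{o(1)}$-approximated with $\operatorname{polylog}\Delta$ bits.*

*(b) Otherwise there are $c,B>0$ such that a $\Delta^c$-approximation requires $\Delta^c$ bits.*

**Table 1:** Space needed for regression in dynamic streams.

| Loss function | Exponents | Space |
|---|---|---|
| Cauchy, Welsch, Geman-McClure, Tukey | $(2,0)$ | $\Delta^{\Omega(1)}$ |
| Huber, $L_1-L_2$, Fair | $(2,1)$ | $\Delta^{\Omega(1)}$ |
| $x^z$, $z$ not an integer | $(z,z)$ | $\Delta^{\Omega(1)}$ |
| $x^z$, $z$ a positive integer | $(z,z)$ | $\operatorname{polylog}\Delta$ |

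**Overview.** Suppose first that a sketch stores only moments. To detect a point close to a line, it needs a polynomial that matches the cost at that point and is bounded by the cost elsewhere. For the cost $|t|^{3/2}$, such a polynomial must vanish to order two, and is then too large far away. Two nearby parallel lines force too many zeros in the same way.

A general sketch may use hashing, digits or any other functions of the points. Section 2 shows that it meets the same obstruction across a random line. Section 3 passes from sketches to streams, and Section 4 proves the three theorems.

### 1.3 Preliminaries

Let $e=(0,1)$ and $\mathbb T=(\mathbb R/D\mathbb Z)^2$, for any $D>0$. A *field* is a bounded measurable map $\phi:\mathbb T\to\mathbb R^m$. It models the vector that a sketch adds to its memory when a point arrives.

For a finite measure $\mu$ on $\mathbb R^2$, of mass $|\mu|$, define
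$$Z_\phi(\mu,p)=\Big\{\int\sigma(y)\phi(p+y)\,d\mu(y):|\sigma|\le1\Big\},\qquad \|f\|_{\mu,p}=\int|\langle f,\phi(p+y)\rangle|\,d\mu(y).$$
The first is a compact symmetric convex set, and the second is its support function. Both are additive in $\mu$. Comparing support functions gives
$$\psi(p)\in Z_\phi(\mu,p)\text{ for all }p\quad\Longrightarrow\quad Z_\psi(\nu,p)\subseteq Z_\phi(\mu*\nu,p).\tag{1}$$

We write $\lambda_v$ for the image of Lebesgue measure on $[-1,1]$ under $x\mapsto xv$. Whenever we select from a closed convex set in a Hilbert space, we take the element of least norm, which keeps the selection measurable.

Every seminorm on $\mathbb R^m$ has an *Auerbach basis*. This is a family of at most $m$ unit vectors $f_i$ such that every $f$ equals $\sum_i c_if_i$ plus a vector of seminorm zero, with all $|c_i|\le\|f\|$.

**Lemma 1.4.** *(a) Let $\|\cdot\|_x$ be a random seminorm on $\mathbb R^m$ with finite mean $\|\cdot\|$. With probability at least $1-m/K$, we have $\|f\|_x\le K\|f\|$ for all $f$.*

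*(b) Let $\|\cdot\|_p$, $p\in\mathbb T$, be a bounded measurable family of seminorms, and let $v\in\mathbb R^2$. All but an $m/K$ fraction of the points $p$ satisfy $\|f\|_p\le K\int_{-1}^1\|f\|_{p+xv}\,dx$ for all $f$.*

*Proof.* Almost surely $\|\cdot\|_x$ vanishes on the kernel of $\|\cdot\|$. An Auerbach basis then gives $\|f\|_x\le\|f\|\sum_i\|f_i\|_x$, and the sum has mean at most $m$. Markov's inequality proves (a). For (b), write $p=o+xv$ with $o\in\mathbb T$ and $x\in[0,1]$ uniform, and apply (a) for each $o$. ∎

We also need the classical smoothing property of the Radon transform. Let $\|u\|_{H^s}^2=\int(1+|\xi|)^{2s}|\hat u(\xi)|^2d\xi$, with the unitary Fourier transform. For $g\in L^2([-1,1]\times\mathbb R)$, put $R_\theta g(t)=\int g(x,t+\theta x)\,dx$.

**Lemma 1.5.** *(a) $\int_0^1\|R_\theta g\|_{H^{s+1/2}}^2\,d\theta\le9\int\|g(x,\cdot)\|_{H^s}^2\,dx$.*

*(b) If $|t'|,|\theta'|\le\kappa$, then $\iint_{\mathbb R^2}|R_{\theta+\theta'}g(t+t')-R_\theta g(t)|^2\,dt\,d\theta\le8\pi\kappa\|g\|_2^2$.*

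*Proof.* We have $\widehat{R_\theta g}(\xi)=\int\hat g(x,\xi)\exp(i\xi\theta x)\,dx$. Plancherel's theorem in $x$ gives
$$\int_{\mathbb R}|\widehat{R_\theta g}(\xi)|^2d\theta=\frac{2\pi}{|\xi|}\int|\hat g(x,\xi)|^2dx.$$
Over $\theta\in[0,1]$, Cauchy–Schwarz also gives an upper bound with $2$ in place of $2\pi/|\xi|$. Since $(1+|\xi|)\min(2,2\pi/|\xi|)\le9$, part (a) follows.

For (b), apply the identity to $g(x,t+t'+\theta'x)-g(x,t)$, and use $|\exp(i\xi(t'+\theta'x))-1|^2\le4\kappa|\xi|$. ∎

## 2 INTERPOLATION FOR ARBITRARY SKETCHES

For distinct nodes $t_1,\dots,t_n$, let $L_i=\prod_{i'\ne i}t_{i'}/(t_{i'}-t_i)$ be the Lagrange weights for evaluation at $0$. They sum to $1$, and every $u\in C^n$ satisfies
$$\Big|u(0)-\sum_iL_iu(t_i)\Big|\le\sup|u^{(n)}|\prod_i|t_i|.\tag{2}$$
We prove an analogue for fields, with no regularity assumption. Given a slope $\vartheta$, the *height* of $y\in\mathbb R^2$ is $y_2-\vartheta y_1$.

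**Theorem 2.1 (Interpolation).** *For every $n\ge1$ and $\eta\in(0,1)$ there is $C\ge2$ with the following property. For all $m\ge1$ and $0<h\le1/C$, there is a random triple $(\vartheta,\mu,\alpha)$, consisting of a slope in $[0,1]$ and two measures on the disk of radius $h^{-C}$, such that:*

1. *$|\mu|\le(Cm)^Ch^{-\eta}$, and $\mu$ is supported at heights in $[-Ch^2,Ch^2]$.*
2. *$|\alpha|\le(Cm)^Ch^{n-\eta}$, and $\alpha$ is supported at heights in $[-C,C]$.*
3. *For every field $\phi$ and all distinct $t_1,\dots,t_n\in[-3h,3h]$, an independent uniform point $p\in\mathbb T$ satisfies, with probability at least $0.99$,*
$$\phi(p)\in\sum_{i=1}^n|L_i|\,Z_\phi(\mu,p+t_ie)+Z_\phi(\alpha,p).$$

The law of the triple does not depend on $\phi$. We first approximate $\phi(p)$ by vectors available on nearby parallel lines. We then make the approximation a smooth function of the offset, so that (2) applies. Finally, we treat the approximation error as a new field and repeat.

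**Parameters.** Choose $r$ with $q:=2^r-1\ge n/\eta$, and set
$$J=n(2q+2)(r+1),\qquad\Lambda=\lceil h^{-\eta/J}\rceil,\qquad\kappa=\Lambda^{-2q-2},\qquad\omega=\kappa^{r+1}.$$
Then
$$\omega^{-n}=\Lambda^J\le2^Jh^{-\eta},\qquad\Lambda^{-qJ}\le h^n.\tag{3}$$
Let $K=C_0m$, where $C_0\ge2$ is chosen at the end. In this section, implicit constants depend only on $n$ and $\eta$, and not on $C_0$.

**Definition 2.2.** A point $p$ is *$l$-good* for $(\mu,\alpha)$ if there is a function $g_p:\mathbb R\to\mathbb R^m$ such that:

- (G1) $\phi(p)+g_p(s)\in Z_\phi(\mu,p+\omega se)$ for almost every $|s|\le2^{-l}$;
- (G2) $\|\langle f,g_p\rangle\|_{H^{l/2}}\le\|f\|_{\alpha,p}$ for every $f\in\mathbb R^m$.

### 2.1 The Base Case

The next lemma gains a factor $\Lambda^{q}$ in the error while losing only $\Lambda$ in the mass of $\mu$. This imbalance is what allows us to repeat the construction.

**Lemma 2.3.** *Fix $v\in\mathbb R^2$, and let $p\in\mathbb T$ and $\theta\in[0,1]$ be independent and uniform. With probability at least $1-O(m/K)-2\kappa$, the point $p$ is $0$-good for*
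$$\mu=K^2\Lambda\,\lambda_{v+\theta e},\qquad\alpha=K^{O(1)}\Lambda^{-q}\,\lambda_v*\lambda_{2e}.$$

*Proof.* Generate $p$ as $o+x^*v+(\beta+\theta x^*)e$, where $o\in\mathbb T$ and $x^*,\beta\in[0,1]$ are independent and uniform. Fix $o$, and identify $f\in\mathbb R^m$ with the function $(x,y)\mapsto\langle f,\phi(o+xv+ye)\rangle$.

For a line $\ell=(\beta,\theta)\in[0,1]^2$, write $\int_\ell g=\int_0^1g(x,\beta+\theta x)\,dx$. For a square $Q\subseteq[0,1]^2$, let $\int_Qg$ be the average of $\int_\ell g$ over $\ell\in Q$.

**Truncation.** Let $Q_0\supset\dots\supset Q_r$ be the grid squares of sides $1,\kappa,\dots,\kappa^r$ that contain $\ell$. Starting from the whole plane $E_{-1}$, define
$$N_i(f)=\int_{Q_i}1_{E_{i-1}}|f|,\qquad E_i=\{y\in E_{i-1}:|f(y)|\le KN_i(f)\text{ for all }f\}.$$
These depend only on $Q_i$, and $N_i\le KN_0$ for every $i$. Given $Q_i$, the point $p$ is distributed according to $\int_{Q_i}$. By Lemma 1.4(a), it lies in $E_r$ except with probability $(r+1)m/K$.

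**Comparing a line with its neighbors.** For $i<r$, let $\rho_i(\ell)\ge0$ be the least number such that
$$\int_{Q_{i+1}}1_{E_i}f^2\le\int_\ell1_{E_i}f^2+\rho_i(\ell)N_i(f)^2\qquad\text{for all }f.$$
Expand $f$ in an Auerbach basis of $N_i$, noting that the kernel of $N_i$ vanishes on $E_i$. This bounds $\rho_i(\ell)$ by a sum of at most $m^2$ terms $|\int_{Q_{i+1}}g-\int_\ell g|$. Each $g$ depends only on $Q_i$ and satisfies $|g|\le K^2$.

A shear and a vertical scaling turn $Q_i$ into $[0,1]^2$, after which we may restrict $g$ to $[0,1]\times[0,2]$. By Jensen's inequality and Lemma 1.5(b), each term has mean square $O(\kappa K^4)$ over $\ell\in Q_i$. Hence $\rho=\sum_{i<r}\rho_i$ satisfies $\mathbb E\rho^2\le K^{O(1)}\kappa$.

Put $\ell_s=(\beta+\omega s,\theta)$. Except with probability $2\kappa+1/K$, all the lines $\ell_s$ with $|s|\le1$ lie in $Q_r$, and $\int_{-1}^1\rho(\ell_s)^2ds\le K^{O(1)}\kappa$. Assume this, and assume $p\in E_r$.

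**Iteration.** Fix $f$ and $s$, and let $X=K(\int_{\ell_s}|f|+\rho(\ell_s)N_0(f))$. By Cauchy–Schwarz,
$$N_{i+1}(f)^2\le\int_{\ell_s}1_{E_i}f^2+\rho(\ell_s)N_i(f)^2\le X\,N_i(f).$$
It follows that $N_r(f)\le X^{q/(q+1)}N_0(f)^{1/(q+1)}\le\Lambda X+\Lambda^{-q}N_0(f)$.

We also have $\int_{\ell_s}|f|\le\|f\|_{\lambda_{v+\theta e},\,p+\omega se}$ and $N_0(f)\le2\|f\|_{\lambda_v*\lambda_{2e},\,p}$. Since $p\in E_r$,
$$|\langle f,\phi(p)\rangle|\le\|f\|_{\mu,\,p+\omega se}+\epsilon(s)\|f\|_{\lambda_v*\lambda_{2e},\,p},\qquad\epsilon(s)=2K^2\Lambda\rho(\ell_s)+2K\Lambda^{-q}.$$
This is an inequality of support functions. So there is $g_p(s)\in\epsilon(s)Z_\phi(\lambda_v*\lambda_{2e},p)$ satisfying (G1). Set $g_p=0$ outside $[-1,1]$. As $\Lambda\sqrt\kappa=\Lambda^{-q}$, we have $\|\epsilon\|_{L^2[-1,1]}\le K^{O(1)}\Lambda^{-q}$, which gives (G2). ∎

### 2.2 Smoothing and Recursion

Each further random change of slope gains half a derivative.

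**Lemma 2.4.** *Let $l\le2n+1$, and suppose that all but a fraction $\delta$ of the points are $l$-good for $(\mu,\alpha)$. Fix $v$, and put $v'=v+2^{-l-1}\omega\theta e$ with $\theta\in[0,1]$ uniform. With probability at least $1-\delta-3m/K$, a uniform point is $(l+1)$-good for*
$$\mu'=K\,\mu*\lambda_{v'},\qquad\alpha'=K^{O(1)}\,\alpha*\lambda_{2v}.$$

*Proof.* Call $p$ *regular* if it is $l$-good and $\|f\|_{\alpha,p}\le K\int_{-1}^1\|f\|_{\alpha,p+xv}\,dx$ for all $f$. By Lemma 1.4(b), all but a fraction $\delta+m/K$ of the points are regular.

Apply the same lemma to the seminorms $1_{\{p\text{ regular}\}}|\langle f,\phi(p)\rangle|$. Outside a further fraction $m/K$, we obtain
$$\phi(p)=\int_{-1}^1\sigma(x)\phi(p+xv)\,dx,$$
where $|\sigma|\le K$ and $\sigma(x)=0$ unless $p+xv$ is regular. The function $\sigma$ does not depend on $\theta$. Define
$$g'_p(s)=\int_{-1}^1\sigma(x)\,g_{p+xv}(s+2^{-l-1}\theta x)\,dx.$$

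For almost every $|s|\le2^{-l-1}$ and almost every $x$ with $\sigma(x)\neq0$,
$$\phi(p+xv)+g_{p+xv}(s+2^{-l-1}\theta x)\in Z_\phi(\mu,\,p+\omega se+xv').$$
Integrating against $\sigma$ gives (G1).

If $|x|\le1$ and $p+xv$ is regular, then $\|f\|_{\alpha,p+xv}\le2K\|f\|_{\alpha*\lambda_{2v},\,p}$. Let $(f_i)$ be an Auerbach basis of the seminorm on the right. Vectors in its kernel annihilate $g'_p$, and Lemma 1.5(a) gives
$$\mathbb E_\theta\sum_i\|\langle f_i,g'_p\rangle\|_{H^{(l+1)/2}}=O(mK^2).$$
Except with probability $m/K$, the sum is $O(K^3)$. This gives (G2). ∎

*Proof of Theorem 2.1.* We run $J$ rounds. A round consists of one application of Lemma 2.3 followed by $2n+2$ applications of Lemma 2.4.

**Directions.** Let $v_0=(1,0)$ and $M=h^{-2}$. Number the applications $\tau=1,2,\dots$ across all rounds. Application $\tau$ uses $v=Mv_{\tau-1}$ and a fresh $\theta_\tau$. It produces the direction $v_\tau=Mv_{\tau-1}+c_\tau\theta_\tau e$, where $c_\tau\in(0,1]$ is the coefficient in the relevant lemma.

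Let $\vartheta=\sum_\tau c_\tau\theta_\tau M^{-\tau}$ be the final slope. In absolute value, each $v_\tau$ has height at most $2/M$, and each $Mv_{\tau-1}$ has height at most $2$.

**One round.** Put $\phi_0=\phi$. Round $b$ is applied to a field $\phi_{b-1}$ that depends only on earlier rounds. It gives measures $\mu_b,\alpha_b$, independent of the field, with
$$|\mu_b|\le K^{O(1)}\Lambda,\qquad|\alpha_b|\le K^{O(1)}\Lambda^{-q}.$$
They are supported at heights $O(h^2)$ and $O(1)$ respectively, in a disk of radius $h^{-O(1)}$. A uniform point is $(2n+2)$-good for them with probability $1-O(m/K)-2\kappa$.

At a good point we have $g_p\in H^{n+1}$. By the Sobolev embedding, we may take $g_p\in C^n$, with the derivatives of $\langle f,g_p\rangle$ up to order $n$ bounded by a constant times the right side of (G2).

Almost surely $\mu_b$ has a density, because it contains a convolution of two nonparallel segments. The support function in (G1) is then continuous in $s$. So (G1) holds for every $|s|\le2^{-2n-2}$. By (3), this range contains all $t_i/\omega$ once $h$ is small.

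Define $\phi_b(p)=-g_p(0)$ at good points and $\phi_b(p)=0$ elsewhere. Let $\delta_0$ be the unit mass at the origin. After multiplying $\alpha_b$ by a constant, we have for every $p$
$$\phi_b(p)\in Z_{\phi_{b-1}}(\delta_0+\mu_b,p)\cap Z_{\phi_{b-1}}(\alpha_b,p).\tag{4}$$
The first membership uses (G1) at $s=0$. At a good point, $\sum_iL_i=1$ gives
$$\phi_{b-1}(p)-\phi_b(p)=\sum_iL_i\big(\phi_{b-1}(p)+g_p(t_i/\omega)\big)+\Big(g_p(0)-\sum_iL_ig_p(t_i/\omega)\Big).$$
By (G1) and (2), again with a constant absorbed into $\alpha_b$,
$$\phi_{b-1}(p)-\phi_b(p)\in\sum_i|L_i|Z_{\phi_{b-1}}(\mu_b,p+t_ie)+(h/\omega)^nZ_{\phi_{b-1}}(\alpha_b,p).\tag{5}$$

**Summing the rounds.** Let $\bar\mu_b=(\delta_0+\mu_1)*\dots*(\delta_0+\mu_b)$ and $\bar\alpha_b=\alpha_1*\dots*\alpha_b$. By (1) and (4), the vector $\phi_b(p)$ lies in both $Z_\phi(\bar\mu_b,p)$ and $Z_\phi(\bar\alpha_b,p)$.

Sum (5) over $b$, apply (1), and note that $\sum_b\bar\mu_{b-1}*\mu_b\le\bar\mu_J$. This proves the inclusion in item 3 with
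$$\mu=\bar\mu_J,\qquad\alpha=\bar\alpha_J+(h/\omega)^n\sum_{b=1}^J\bar\alpha_b.$$
Items 1 and 2 follow from (3). The total failure probability is $O(m/K+\kappa)$, which is below $0.01$ when $C_0$ and then $C$ are large enough. ∎

## 3 FROM SKETCHES TO STREAMS

Let $N=|G|$, and write $d_{TV}$ for total variation distance. For a nonnegative $\nu\in\mathbb R^G$, let $[-\nu,\nu]$ be the box $\prod_y[-\nu_y,\nu_y]$.

The first lemma hides any shift from this box inside nonnegative noise of comparable size. It uses the scaling from precision sampling (Andoni et al., 2011).

**Lemma 3.1.** *For every $m$ and $\nu$ there is a random nonnegative $\mathsf n\in\mathbb R^G$, with $\mathbb E\,\mathsf n\le O(m\log^2(mN))\,\nu$ and $\mathsf n\le(mN)^{O(1)}\nu$, such that the following holds. For every linear $\Phi:\mathbb R^G\to\mathbb R^m$ and every $u\in\Phi[-\nu,\nu]$,*
$$d_{TV}(\Phi\mathsf n,\ \Phi\mathsf n+u)\le0.02.$$

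*Proof.* Let $r_y=\min(N,1/U_y)$ with $U_y$ uniform in $[0,1]$. Let $B_y$ have density $\sin^2(\pi s/2)$ on $[0,2]$. All these variables are independent. Put $\tau^{-1}=C_1m\log(mN)$ for a large constant $C_1$, and $\mathsf n_y=400\tau^{-1}r_y\nu_yB_y$. The size bounds are immediate.

Take $f$ in the row space of $\Phi$ with $\sum_y\nu_y|f_y|=1$. The coordinates with $\nu_y|f_y|\ge1/(2N)$ contribute at least $1/2$ to this sum. Each of them has $r_y\nu_y|f_y|\ge\tau$ with probability $\min(1,\nu_y|f_y|/\tau)$. Hence
$$\Pr\big[\max_yr_y\nu_y|f_y|<\tau\big]\le\exp(-1/(2\tau)).$$
Take a union bound over a $\tau/(2N)$-net of these $f$, of size at most $(1+4N/\tau)^m$. Since $r_y\le N$, with probability $0.99$ the whole row space satisfies
$$\max_yr_y\nu_y|f_y|\ge\frac\tau2\sum_y\nu_y|f_y|.$$

Condition on such $r$. By comparison of support functions, $u$ is the image under $\Phi$ of $(400\tau^{-1}r_y\nu_y\beta_y)_y$ for some $\beta$ with $\|\beta\|_2\le1/200$. So adding $u$ amounts to shifting $(B_y)$ by $\beta$.

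The square root of the joint density of $(B_y)$ has a derivative in direction $\beta$ of $L^2$ norm $\frac\pi2\|\beta\|_2$. The shift therefore changes the law by less than $0.01$ in total variation. ∎

The second lemma follows the Fourier argument of Hosseini et al. (2019), with a Gaussian form of Chang's lemma.

**Lemma 3.2.** *Let $W\le\Delta^{O(1)}$. To each $x\in[0,W]^G$ one can assign a random dynamic stream of length $\Delta^{O(1)}$, with final multiplicities in $x+[0,N^2+2]^G$, such that the following holds.*

*For each $S$ there is $m=O(S+\log\Delta)$ with this property. Let $x^0,x^1\in[0,W]^G$ and side information $\zeta$ be random, and suppose that*
$$d_{TV}\big((\zeta,\Phi x^0),(\zeta,\Phi x^1)\big)\le0.04\quad\text{for every linear }\Phi:\mathbb R^G\to\mathbb R^m.$$
*Then the outputs of any $S$-bit algorithm on the two streams, taken jointly with $\zeta$, are at distance at most $0.06$.*

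*Proof.* Let $T=N^2$ and $Q=10\sqrt NW/\epsilon$, for a small constant $\epsilon$. Let $X_1,\dots,X_T$ be independent samples of the Gaussian $\Gamma=\mathcal N(NQ\mathbf 1,Q^2I)$, each conditioned to lie in $[0,2NQ]^G$. This event has probability at least $1/2$. Let $U$ be uniform in $[0,1]^G$, and put $Y=\sum_iX_i-U$.

The stream inserts $\lceil X_1\rceil,\dots,\lceil X_T\rceil$, and then applies the update vector $\lceil x-Y\rceil$ one unit at a time. The final multiplicities are as claimed, and no multiplicity is ever negative.

Fix the random string of the algorithm, and condition on its states after the $T$ blocks. The $X_i$ remain independent, with laws $\pi_i$. With probability $0.99$, each observed transition between states had probability at least $2^{-S}/(100T)$. Assume this, so that $\pi_i\le200T2^S\,\Gamma$. The output is now a function of $x-Y$.

**The linear map.** Call $\xi\in\mathbb R^G$ *heavy* if the characteristic function of $\pi_i$ at $\xi$ has modulus at least $1/2$ for at least half of the $i$. Greedily choose heavy vectors, each at distance at least $10/Q$ from the span of the earlier ones. Let them be the rows of $\Phi$.

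By averaging, some $\pi_i$ has characteristic function of modulus at least $1/2$ at half of the rows or more. Call these rows $\xi_1,\dots,\xi_{m'}$, in order. Choose phases $\varphi_l$ so that $c_l=\cos(\langle\xi_l,X\rangle-\varphi_l)$ has mean at least $1/2$ under $\pi_i$.

Under $\Gamma$, the form $\langle\xi_l,X\rangle$ is Gaussian of variance at least $100$ given the earlier forms. So $c_l$ has conditional mean at most $\exp(-50)$. Using Jensen's inequality and $\exp(c_l/4)\le1+c_l/4+1/16$,
$$\exp(m'/8)\le\mathbb E_{\pi_i}\exp\Big(\tfrac14\sum_lc_l\Big)\le200T2^S\exp(m'/15).$$
Thus $\Phi$ has $O(S+\log\Delta)$ rows.

**Invariance under the kernel.** Let $u\in\ker\Phi$ with $\|u\|_\infty\le W$. Every heavy $\xi$ satisfies $|\langle\xi,u\rangle|\le\epsilon$. Choose a Schwartz function $\chi$ on $\mathbb R$ with $\|\chi'\|_1=O(\epsilon)$, whose Fourier multiplier is bounded by $1$ and equals $1$ on $[-\epsilon,\epsilon]$.

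Let $g$ be the density of $Y$, and put $\tilde g=\int\chi(s)g(\cdot-su)\,ds$. The transforms of $g$ and $\tilde g$ agree at heavy frequencies. At all other frequencies, the product of the $T$ characteristic functions has modulus at most $2^{-T/2}$. The density of $U$ has $L^2$ norm $1$, so $\|g-\tilde g\|_2\le2\cdot2^{-T/2}$.

The supports of $g$ and $g(\cdot-u)$ have total volume at most $2(3TNQ)^N$. Cauchy–Schwarz on their union gives
$$\|g-g(\cdot-u)\|_1\le\|\chi'\|_1+4\cdot2^{-T/2}\big(2(3TNQ)^N\big)^{1/2}\le0.01.$$

Finally, couple the two inputs, independently of $Y$, so that $\zeta$ and $\Phi x$ agree with probability $0.96$. Apply the last bound to $u=x^1-x^0$. The total error is at most $0.04+0.01+0.01$. ∎

## 4 APPLICATIONS

**The hard distribution.** The three lower bounds use one construction. Fix $n$ and $\eta$, take $C$ from Theorem 2.1, and set $h=\Delta^{-1/(4C)}$ and $D=\sqrt\Delta$. Fix nodes $t_i$ and a scale $s\in[1,h^{-2}]$. For $y\in[0,D)^2$, let $[y]$ be the grid point nearest to $sy$, padded with zeros.

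Suppose that an algorithm uses $S\le\Delta^c$ bits, and take $m$ from Lemma 3.2. Draw $(\vartheta,\mu,\alpha)$, and draw $p$ uniformly among the points of $[0,D)^2$ at distance at least $2h^{-C}$ from the boundary. Let $\nu\in\mathbb R^G$ be the image under $[\cdot]$ of the measure
$$\sum_i|L_i|\cdot(\mu\text{ translated by }p+t_ie)+(\alpha\text{ translated by }p).$$
Let $\mathsf n$ be the noise of Lemma 3.1 for $\nu$. Let $A$ be a set of $O(1)$ *anchors* in $G$, determined by $\zeta=(p,\vartheta)$. Define
$$x^0=W_0(1_A+\mathsf n),\qquad x^1=x^0+W_01_{[p]}.$$
Here $W_0$ is a fixed power of $\Delta$. We take it so large that the extra multiplicities in Lemma 3.2 are negligible in the upper bounds below. They can only help the lower bounds. From now on, costs are divided by $W_0$.

For any $\Phi$, apply Theorem 2.1 to the field $\phi(y)=\Phi1_{[y]}$. The law of $p$ is within $o(1)$ of uniform, so $\Phi1_{[p]}\in\Phi[-\nu,\nu]$ with probability at least $0.98$. Lemmas 3.1 and 3.2 now give:

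> $(\ast)$ Jointly with $\zeta$, the outputs on the streams for $x^0$ and $x^1$ are at total variation distance at most $0.06$.

**Projective clustering.** We plant parallel flats just above $p$ and place the nodes near them.

*Proof of Theorem 1.1(b).* Take $s=1$, $n=\lfloor z\rfloor+1$ and $\eta=\gamma/2$, where
$$\gamma=\min(z+1-\lceil z\rceil,\ n-z)\in(0,1].$$
Use the nodes $t_i=h+ih^2$ for $1\le i\le\lceil z\rceil$. If $z$ is an integer, then $k\ge2$, and we add the node $t_n=2h$. In both cases $|L_i|=O(h^{1-\lceil z\rceil})$.

In $\mathbb R^{j+1}\subseteq\mathbb R^d$, consider the $j$-flats $F_i=\{y_2=i\}$ for $1\le i\le k$. Fix $(k+1)j+1$ points in general position in each of them. By the pigeonhole principle, any $k$ flats that contain all these points are exactly the $F_i$, and so miss the origin.

There are finitely many ways to assign points to flats. So every union of $k$ flats is at distance $\Omega(1)$ from one of these points or from the origin.

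Apply the map $y\mapsto p+h(y+\vartheta y_1e)$, which scales distances by $\Theta(h)$. The images of the $F_i$ are the *planted flats*, and the rounded images of the chosen points are the anchors. Rounding moves a point by $O(1/\Delta)=O(h^2)$. Therefore the optimal cost for $x^1$ is $\Omega(h^z)$.

The translates of $\mu$ lie within $O(h^2)$ of the planted flats, and so do the anchors. The translate of $\alpha$ lies within $O(1)$ of them. By Markov's inequality, with probability $0.99$ the optimal cost for $x^0$ is at most
$$\Delta^{O(c)}h^{-\eta}\big(h^{1-\lceil z\rceil}h^{2z}+h^n\big)\le\Delta^{O(c)}h^{z+\gamma/2}.$$
For small $c$, the two costs differ by a factor greater than $\Delta^{2c}$. A $\Delta^c$-approximation would then distinguish the streams with advantage above $0.3$, contradicting $(\ast)$. ∎

*Proof of Theorem 1.2.* Use the preceding construction with $k-1$ planted flats. Replace the origin by $4(j+1)$ *candidates* in general position in $\mathbb R^{j+1}$, each with second coordinate in $[0,1/2]$.

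For each candidate, apply Theorem 2.1 in the plane through its image parallel to the first two axes. Shift the nodes so that they keep their positions relative to the planted flats. The bounds on $L_i$ are unchanged. Let $\nu$ be the sum of the resulting measures. Then $(\ast)$ holds for the addition of any one candidate to $x^0$.

After such an addition, the optimal cost is still at most $\Delta^{O(c)}h^{z+\gamma/2}$ with probability $0.99$, because the spare flat can pass through the candidate. For small $c$, a correct output must then pass within $o(h)$ of all anchors and of that candidate.

By $(\ast)$, the output on $x^0$ does so with probability above $1/2$, for each candidate. Hence some output passes within $o(h)$ of all anchors and of at least $j+2$ candidates.

In the fixed configuration, however, $k$ flats containing all anchors include $F_1,\dots,F_{k-1}$, and the remaining flat contains at most $j+1$ candidates. As before, one of these points must therefore be at distance $\Omega(h)$ from the output. This is a contradiction. ∎

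**$M$-estimator regression.** One planted line is enough here. The scale $s$ selects the part of the loss that is not polynomial.

*Proof of Theorem 1.3(b).* Let the second coordinate be the response. Use the nodes $t_i=h+ih^2$ for $1\le i\le n$, and the two anchors $[p+he\pm h(1,\vartheta)]$.

Every affine function has residual at least $sh/4$ at an anchor or at $[p]$. So the optimal cost for $x^1$ is at least $\Psi(sh/4)$. The line through the unrounded anchors shows that, with probability $0.99$, the optimal cost for $x^0$ is at most
$$\Delta^{O(c)}h^{-\eta}\Big(h^{1-n}\,\Psi(O(sh^2))+h^n\,\Psi(O(s))\Big).$$
Choose $n$ and $s$ as follows. The last column gives the two terms in parentheses divided by $\Psi(sh/4)$, up to factors $h^{o(1)}$.

| Case | $n$ | $s$ | Ratios |
|---|---|---|---|
| $a$ not an integer | $\lceil a\rceil$ | $1$ | $h^{a+1-n},\ h^{n-a}$ |
| $b$ not an integer | $\lceil b\rceil$ | $h^{-2}$ | $h^{b+1-n},\ h^{n-b}$ |
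| integers $a>b$ | $a$ | $h^{-1}$ | $h,\ h^{a-b}$ |

In each case both exponents are positive. Take $\eta$ to be half the smaller one, and then take $c$ small. The gap between the costs contradicts $(\ast)$. ∎

**Algorithms for the remaining cases.** We use two known tools.

- The linear sketch of Indyk (2006) estimates the $\ell_1$ norm of a fixed vector with polynomially bounded integer entries within a factor $1+\varepsilon$. For failure probability $\delta$, it uses $\operatorname{poly}(\varepsilon^{-1}\log(\Delta/\delta))$ bits.
- For every $t$ there is an explicit $0/1$ matrix with $\operatorname{poly}(t\log N)$ rows, each of whose kernel vectors has at least half its $\ell_1$ norm outside any $t$ coordinates (Berinde et al., 2008).

*Proof of Theorems 1.1(a) and 1.3(a).* Let $w$ be the multiplicity vector. For each monomial $Q$ of bounded degree, apply the same $\ell_1$ sketch to $(w_yQ(y))_y$. By linearity, this sketches every polynomial of that degree.

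Round coefficients to a fine grid and take a union bound over $(\Delta/\varepsilon)^{O(1)}$ polynomials. We obtain simultaneous estimates of $\sum_yw_y|Q(y)|$ for all $Q$ with coefficients at most $\Delta^{C'}$. The relative error is $\varepsilon$ and the additive error is $\varepsilon\Delta^{-C'}$, for any chosen constant $C'$.

*One flat and integer $z$.* Up to a fixed factor, $\operatorname{dist}(y,F)^z$ is the average of $|\langle u,y-v\rangle^z|$ over unit normals $u$ of $F$, where $v\in F$. So we can estimate the cost of every flat that meets the convex hull of $G$, and take the minimum. The additive error is harmless. Indeed, if the optimum is nonzero, then $P$ contains $j+2$ affinely independent grid points, and the optimum is at least $\Delta^{-O(1)}$.

*Regression.* In the same way, estimate the optimum for the loss $x^a+x^b$. For either loss, a fit no worse than the zero function has residuals at most $\Delta^{O(1)}$. By Cramer's rule, its coefficients can be taken at most $\Delta^{O(1)}$, and some residual is at least $\Delta^{-O(1)}$ unless an exact fit exists. On any range $[\Delta^{-C'},\Delta^{C'}]$, the two losses agree within a factor $\Delta^{o(1)}$. Smaller residuals contribute negligibly when $C'$ is large.

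*Point centers.* Take $H=O(\log\Delta)$ nested dyadic grids, and put $\varepsilon'=\varepsilon/H$. For each grid, store the product of the vector of cell counts with the above matrix, for a sufficiently large $t=O(k/\varepsilon'^d)$. Also store $|P|$. Output the least optimal cost among multisets $P'$ with the same stored data. This is at most the optimum $\mathrm{OPT}$ of $P$.

In a grid of side $\ell$, all but $t$ cells are at distance at least $\ell/\varepsilon'$ from the optimal centers of both $P$ and $P'$. By the kernel property, the two count vectors differ by $O((\varepsilon'/\ell)^z\,\mathrm{OPT})$ in $\ell_1$.

Match $P$ to $P'$ greedily within cells, starting from the finest grid. The $z$-th powers of the matching distances sum to $O(H\varepsilon'^z\,\mathrm{OPT})=O(\varepsilon^z\,\mathrm{OPT})$. By Minkowski's inequality, the output is at least $(1-O(\varepsilon))\,\mathrm{OPT}$. ∎

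## 5 CONCLUSIONS AND FUTURE WORK

In fixed dimension, deletions raise the space needed for projective clustering from polylogarithmic to polynomial in $\Delta$. The only exceptions are point centers and a single flat with an integer exponent. The same jump occurs for the seven named $M$-estimators of Tukan et al. (2022).

Several questions remain. Our exponent $c$ is small, and its best value is unknown. The hard instances repeat points, and we do not settle the case $k\ge2$ for streams of distinct points. We also leave open the $L_\infty$ objective, and the problem of finding a solution without its cost in the cases outside Theorem 1.2.
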